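\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title{Understanding Interpolation in Survival Models\\ through the First Risk Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The study of over-parametrized models begins with two questions about the training loss: whether a finite model can approach its infimum (\textit{interpolation}), and whether bounded weights suffice for this (\textit{finite-norm interpolation}). Liu, Cai and Li showed that DeepSurv, PC-Hazard, Nnet-Survival and N-MTLR have the first property and lack the second, using eight model-specific proofs and two margin lemmas. We give one short, self-contained proof for all four models. Interpolation, with their parameter bounds, follows by choosing a basis of hidden units. Finite-norm interpolation fails because shifting one output for survivors of the first risk set moves each loss along a softplus curve, which has no minimum. The argument computes no infimum and needs no margin inequality. It also covers tied event times and recovers the logarithmic lower bound on the weights.
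\end{abstract}

\section{Introduction}

In the double-descent picture of generalization, the test loss peaks near the capacity at which a model first fits its training data \citep{belkin}. For squared loss, a perfect fit means zero residuals. For a censored likelihood there are no residuals to set to zero, and the natural substitute is that the training loss reaches its infimum.

\citet{lcl} made this precise and separated two questions. The first is whether some network of finite size has the best possible infimum. The second is whether this remains true when its weights are confined to a bounded set. Their main result, stated as eight theorems, answers yes to the first and no to the second for DeepSurv \citep{katzman}, PC-Hazard \citep{kvamme}, Nnet-Survival \citep{gensheimer} and N-MTLR \citep{fotso}. Each likelihood receives its own analysis.

We show that two observations settle all eight statements. First, the loss sees a network only through a finite table of outputs, and one finite network produces every table. This gives interpolation whatever the loss may be. Second, every table can be improved by lowering the predicted initial risk of subjects who survive the first risk set. The loss therefore has no minimizer, whereas a finite-norm interpolation would supply one by compactness. The form of the likelihood enters only through a short identity for this perturbation.

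Section~\ref{sec:background} reviews earlier work, Section~\ref{sec:definitions} fixes the definitions, and Section~\ref{sec:theory} states the results. Appendix~\ref{app:proofs} contains the proofs. The main result is proved in Appendices~\ref{app:basis}--\ref{app:absence}.

\section{Background and related work}\label{sec:background}

\subsection{Existing results for networks and likelihoods}

\noindent\textit{Fitting finitely many points.} One hidden layer of $N$ units with a continuous non-polynomial activation can match any values at $N$ distinct points \citep[Theorem~5.1]{pinkus}. Our Lemma~\ref{lem:basis} is this known fact, stated for any depth. We include its proof for completeness, following \citet{cp}. The method of smoothing and differentiating goes back at least to \citet{leshno}.

\medskip
\noindent\textit{Monotone likelihood.} A likelihood that always improves in a fixed direction has no maximizer. This principle is classical for linear Cox regression \citep{bryson,tsiatis}, logistic regression \citep{albert} and exponential families \citep{geyer}. The indicator of an early observed time is a standard example of such a direction in the Cox model \citep{sas}, and our perturbation for DeepSurv is of this kind. Our contribution is to combine the principle with Lemma~\ref{lem:basis}, and to choose the direction so that all four losses reduce to the same function of one variable.

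\subsection{Loss functions in survival models}

The closest work is \citet{lcl}, and we know of no other proof of their result. For each loss, they identify the infimum and construct outputs approaching it. For DeepSurv this uses universal approximation and assumes a score that ranks each event strictly above the rest of its risk set, which excludes tied events. They then show that an excess loss of $\varepsilon$ forces a gap of order $\log(1/\varepsilon)$ between outputs, and convert the gap into a bound on the last layer through one of two margin lemmas. None of these steps is needed below. More recently, \citet{chen} examined survival likelihoods along the direction that rescales the risk score, with the different aim of comparing the loss with the concordance index.

\section{Interpolation and finite-norm interpolation}\label{sec:definitions}

Fix a dataset $\cD=\{(x_i,T_i,\delta_i)\}_{i=1}^n$ with covariates $x_i\in\R^p$, observed times $T_i>0$ and event indicators $\delta_i\in\{0,1\}$. Times and covariates may repeat. Let $X$ be the set of distinct covariate vectors, and let $N=|X|\le n$.

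We consider feedforward networks
\[
z_\theta(x)=Wf(x)+b\in\R^q,
\]
where the embedding $f$ is the output of $h\ge1$ hidden layers with biases. The depth $h$ is fixed and the widths are arbitrary. The activation $\sigma$ is continuous and not a polynomial, as is the case for ReLU, sigmoid and tanh.

A \textit{table} is an array $Z=(z_k(x))_{x\in X,\,1\le k\le q}$ of real numbers, and we abbreviate $z_{ik}=z_k(x_i)$. Each loss is a function $\cL(Z)$ of a table. We write $\cL(\theta)$ for its value at the table produced by $z_\theta$, and $\cL^*$ for the infimum over all widths and weights. The following two notions are due to \citet{lcl}.

\begin{definition}[Interpolation]
The threshold $d^*$ is the least $d$ for which some network with $d$ parameters satisfies $\inf_{\theta\in\R^d}\cL(\theta)=\cL^*$. A model admits an interpolation when $d^*$ is finite on every dataset.
\end{definition}

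\begin{definition}[Finite-norm interpolation]\label{def:finite}
The threshold $d^*_{\mathrm F}$ is the least $d$ for which some network with $d$ parameters and some $M>0$ satisfy $\inf_{\theta\in[-M,M]^d}\cL(\theta)=\cL^*$. A model admits a finite-norm interpolation when $d^*_{\mathrm F}$ is finite on every dataset.
\end{definition}

A threshold is $\infty$ if no such $d$ exists. Definition~\ref{def:finite} is the form used in the proofs of \citet[Appendix~A.3]{lcl}; Remark~\ref{rem:cube} treats another reading.

Parameters are counted in two ways in that paper. For DeepSurv, all weights count, and the claim is that $d^*$ is finite. The numerical bounds for the other models count only the coordinates adjusted to set the outputs, one per logit. We prove finiteness with all weights counted, and the numerical bounds with the adjustable weights counted and the others held fixed. The numerical bounds could not apply to all weights of a fully connected network, since they do not depend on $p$.

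\section{Theoretical analysis}\label{sec:theory}

Let $\psi(u)=\log(1+e^u)$ be the softplus function. It is positive and tends to $0$ as $u\to-\infty$. For each model we record the loss and divide the first risk set into its events $E$ and its survivors $S$. We also identify the \textit{degenerate} datasets, on which a minimizing table exists for a trivial reason. The theorems then treat the four models together.

\subsection{DeepSurv}

Here $q=1$. With risk sets $\cR_i=\{l:T_l\ge T_i\}$, the loss is
\[
\cL(Z)=\sum_{i:\delta_i=1}\Big[\log\sum_{l\in\cR_i}e^{z_{l1}}-z_{i1}\Big].
\]
Let $E$ consist of the subjects who fail at the earliest event time, and $S$ of the others at risk at that time. Both sets are empty if there is no event. The dataset is degenerate if $S=\emptyset$. In that case every event has risk set $E$, and $Z=0$ is a minimizer by Jensen's inequality.

\subsection{PC-Hazard}

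The remaining three models use $q=m$ intervals $(\tau_{k-1},\tau_k]$ that cover the observed times. Let $j(i)$ index the interval containing $T_i$, and let $r_k=\#\{i:j(i)\ge k\}$. In all three,
\[
E=\{i:\delta_i=1,\ j(i)=1\},\qquad S=\{1,\dots,n\}\setminus E.
\]
With $\rho_i=(T_i-\tau_{j(i)-1})/(\tau_{j(i)}-\tau_{j(i)-1})\in(0,1]$, the PC-Hazard loss is
\[
\cL(Z)=\sum_{i=1}^n\Big[-\delta_i\log\psi(z_{i,j(i)})+\rho_i\,\psi(z_{i,j(i)})+\sum_{k<j(i)}\psi(z_{ik})\Big].
\]
The dataset is degenerate if $S=\emptyset$. The loss is then a sum over $x\in X$ of terms $-\alpha\log\eta+\beta\eta$, where $\eta=\psi(z_1(x))$ and $\alpha,\beta>0$. Each is minimized at $\eta=\alpha/\beta$.

\subsection{Nnet-Survival}

With $y_{ik}=\delta_i\mathbf 1\{k=j(i)\}$, the binary cross entropy over the intervals at risk is
\[
\cL(Z)=\sum_{i=1}^n\sum_{k\le j(i)}\psi\big((1-2y_{ik})z_{ik}\big).
\]
No dataset is degenerate for this model.

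\subsection{N-MTLR}

Put $C_{il}=\sum_{k=l}^m z_{ik}$. Let $J_i=\{j(i)\}$ for an event and $J_i=\{j(i)+1,\dots,m\}$ for a censored subject. The loss is
\[
\cL(Z)=\sum_{i=1}^n\Big[\log\sum_{l=1}^m e^{C_{il}}-\log\sum_{l\in J_i}e^{C_{il}}\Big].
\]
The dataset is degenerate if a subject is censored in the last interval or if $m=1$. The loss is then identically $+\infty$ or identically $0$.

\subsection{Existence of interpolation}

Apart from continuity in the weights, the two theorems use only the following fact about networks.

\begin{lemma}[A basis of hidden units]\label{lem:basis}
There is an embedding $f=(f_1,\dots,f_N)$ whose coordinates, restricted to $X$, form a basis of $\R^X$. Consequently $Wf$ ranges over all tables as $W$ varies, and $\cL^*=\inf_Z\cL(Z)$.
\end{lemma}

\begin{theorem}[Existence of interpolation in all four models]\label{thm:existence}
DeepSurv, PC-Hazard, Nnet-Survival and N-MTLR admit an interpolation, with all weights counted. With adjustable weights counted, every dataset satisfies
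\[
d^*\le
\begin{cases}
n & \text{for DeepSurv},\\
\sum_{k=1}^m r_k\le mn & \text{for PC-Hazard and Nnet-Survival},\\
mn & \text{for N-MTLR}.
\end{cases}
\]
\end{theorem}

\subsection{Absence of finite-norm interpolation}

Call a dataset \textit{regular} if it is not degenerate and no covariate vector occurs in both $E$ and $S$. The second condition is automatic when the covariates are distinct. On regular data the four losses have the same shape in one direction.

\begin{lemma}[Softplus identity]\label{lem:softplus}
For each model and each regular dataset, there are a table $V$ and a constant $c>0$ with the following property. For every table $Z$ there are real numbers $A$ and $a$ such that
\begin{equation}\label{eq:softplus}
\cL(Z+tV)=A+c\,\psi(a+t)\qquad\text{for all }t\in\R.
\end{equation}
\end{lemma}

The right-hand side is strictly increasing in $t$, so $Z-V$ is always a better table than $Z$.

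\begin{theorem}[Absence of finite-norm interpolation in all four models]\label{thm:absence}
On every regular dataset, every network has $\cL(\theta)>\cL^*$, and $d^*_{\mathrm F}=\infty$. In particular, none of DeepSurv, PC-Hazard, Nnet-Survival and N-MTLR (with $m\ge2$) admits a finite-norm interpolation.
\end{theorem}

Regularity loses nothing relative to \citet{lcl}. On degenerate data a minimizing table exists, so $d^*_{\mathrm F}<\infty$ by Lemma~\ref{lem:basis}. Their constructions assign different outputs to members of $E$ and of $S$, which a function of $x$ can do only under our covariate condition. Some such condition is necessary, since the DeepSurv loss is constant when all covariates coincide.

The same identity gives the logarithmic rate that they obtain from their margin lemmas.

\begin{corollary}[Growth of the last layer]\label{cor:rate}
For each regular dataset there are constants $c>0$ and $c_0$, independent of the network, such that $\cL(\theta)\le\cL^*+\varepsilon$ with $0<\varepsilon\le c$ implies $K\ge\log(1/\varepsilon)-c_0$, where
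\[
K=
\begin{cases}
\|W\|_2\,\max_{i\in E,\,l\in S}\|f(x_i)-f(x_l)\|_2 & \text{for DeepSurv},\\
\|(W,b)\|_2\,\max_i\|(f(x_i),1)\|_2 & \text{for PC-Hazard and Nnet-Survival},\\
\sqrt m\,\|(W,b)\|_2\,\max_i\|(f(x_i),1)\|_2 & \text{for N-MTLR}.
\end{cases}
\]
\end{corollary}

Thus the last layer grows at least logarithmically as long as the embedding stays bounded on the data.

\begin{remark}[A fixed bound on the weights]\label{rem:cube}
The formula in Definition~3.2 of \citet{lcl} can also be read with $M$ fixed, so that $\cL^*$ is replaced by the infimum over networks of all widths with weights in $[-M,M]$. For ReLU and for real-analytic $\sigma$, this infimum equals $\cL^*$ for every $M>0$ (Appendix~\ref{app:cube}). Theorem~\ref{thm:absence} then holds under that reading too.
\end{remark}

\subsection{Summary}

Theorem~\ref{thm:existence} gives Theorems~4.1, 4.4, 4.7 and~4.9 of \citet{lcl}, with ties and repeated covariates allowed. Theorem~\ref{thm:absence} gives their Theorems~4.3, 4.6, 4.8 and~4.10. For distinct covariates the description is complete: $d^*$ is always finite, and $d^*_{\mathrm F}$ is finite exactly on the degenerate datasets.

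\section{Future work}

The argument extends to any continuous loss of finitely many outputs that strictly decreases in some direction from every table, so it may be useful for competing risks and interval censoring. It does not determine the smallest total number of weights needed for interpolation. It also concerns the training loss alone, and leaves open why the test-loss curves reported by \citet{lcl} differ between the four models.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basis} (A basis of hidden units)}\label{app:basis}

\begin{proof}
Call a function a \textit{feature} if it is a coordinate of some embedding. Any finite set of features forms one embedding, by placing their networks side by side with zero weights between them. It therefore suffices to show that the features span $\R^X$, and then to select a basis.

\smallskip
\noindent\textbf{Step 1: One hidden layer.}
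If the features do not span, some nonzero $(\alpha_x)_{x\in X}$ satisfies
\begin{equation}\label{eq:relation}
\sum_{x\in X}\alpha_x\,\sigma(w^\top x+\beta)=0\qquad\text{for all }w\in\R^p,\ \beta\in\R.
\end{equation}
Choose $v$ outside finitely many hyperplanes, so that the numbers $v^\top x$, $x\in X$, are distinct. Their Vandermonde matrix is invertible, so $\mu=\sum_x\alpha_x(v^\top x)^k\ne0$ for some $0\le k<N$. If $\sigma$ is smooth, put $w=\lambda v$ and differentiate $k$ times at $\lambda=0$. This gives $\mu\,\sigma^{(k)}(\beta)=0$ for all $\beta$, so $\sigma$ is a polynomial of degree less than $N$. In general, the mollifications of $\sigma$ also satisfy \eqref{eq:relation}. They are therefore polynomials of degree less than $N$, and so is their pointwise limit $\sigma$. This is a contradiction.

\smallskip
\noindent\textbf{Step 2: Further layers.}
An embedding whose coordinates span $\R^X$ is injective on $X$. Applying Step~1 to the image of $X$ adds one layer, and induction gives depth $h$.
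\end{proof}

\subsection{Proof of Theorem~\ref{thm:existence} (Existence of interpolation)}

\begin{proof}
The finite network of Lemma~\ref{lem:basis} produces every table, so its infimum is $\cL^*$ and $d^*<\infty$.

For the bounds, fix $f$ and $b=0$. Let $X_k\subseteq X$ be the set of points at which output $k$ appears in the loss. The functions $f_1,\dots,f_N$ span $\R^{X_k}$, so some $|X_k|$ of them form a basis of it. Leave the corresponding entries in row $k$ of $W$ adjustable, and set the rest to zero. These $\sum_k|X_k|$ weights are in linear bijection with the outputs that appear in the loss, so the infimum is still $\cL^*$. Finally, $|X_k|\le n$ for every model, and $|X_k|\le r_k$ for PC-Hazard and Nnet-Survival.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:softplus} (Softplus identity)}\label{app:softplus}

\begin{proof}
We use the identity
\begin{equation}\label{eq:basic}
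\log(P+Qe^t)=\log P+\psi\big(\log(Q/P)+t\big),\qquad P,Q>0.
\end{equation}

\noindent\textbf{Step 1: DeepSurv.}
Let $V$ equal $1$ at the covariates of $S$ and $0$ elsewhere. By regularity, adding $tV$ shifts the scores in $S$ by $t$ and fixes those in $E$. An event outside $E$ has its whole risk set in $S$, so its term does not change. An event $i\in E$ contributes
\[
\log(P+Qe^t)-z_{i1},\qquad P=\sum_{l\in E}e^{z_{l1}},\quad Q=\sum_{l\in S}e^{z_{l1}}.
\]
By \eqref{eq:basic}, we obtain \eqref{eq:softplus} with $c=|E|$ and $a=\log(Q/P)$.

\smallskip
\noindent\textbf{Step 2: Models with intervals.}
If $S\ne\emptyset$, let $x$ be the covariate of a member of $S$ and put $s=1$. Otherwise take any $x\in X$ and put $s=-1$. Let $V$ equal $s$ in position $(x,1)$ and $0$ elsewhere. Adding $tV$ affects only the subjects with $x_i=x$. They all lie in $S$ if $s=1$, and all in $E$ if $s=-1$. Up to a constant independent of $t$, each contributes a positive multiple of the same function $\psi(a+t)$:
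\begin{itemize}
\item \textit{PC-Hazard.} Here $s=1$, since the data are not degenerate. The contribution is $\psi(a+t)$ if $j(i)>1$ and $\rho_i\psi(a+t)$ if $j(i)=1$, with $a=z_1(x)$.
\item \textit{Nnet-Survival.} Since $1-2y_{i1}=s$, the contribution is $\psi(a+t)$, with $a=s\,z_1(x)$.
\item \textit{N-MTLR.} Only $C_{i1}$ involves $z_{i1}$. Put $Q=e^{C_{i1}}$ and $P=\sum_{l\ge2}e^{C_{il}}$, evaluated at $Z$. If $s=1$, then $1\notin J_i$ and the contribution is $\log(P+Qe^t)$. If $s=-1$, then $J_i=\{1\}$ and it is $\log(Q+Pe^t)$. In both cases \eqref{eq:basic} applies, with $a=s\log(Q/P)$.
\end{itemize}
Summing over these subjects gives \eqref{eq:softplus}, with $V$ and $c$ depending only on the data.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:absence} (Absence of finite-norm interpolation)}\label{app:absence}

\begin{proof}
Let $Z$ be the table of any network. Lemmas~\ref{lem:softplus} and~\ref{lem:basis} give
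\[
\cL(\theta)=\cL(Z)>\cL(Z-V)\ge\cL^*.
\]
The continuous function $\theta\mapsto\cL(\theta)$ attains its minimum on each cube $[-M,M]^d$, so that minimum exceeds $\cL^*$. Hence $d^*_{\mathrm F}=\infty$. Regular datasets exist for all four models: take two subjects with different covariates and the same time in the first interval, one failing and one censored.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate} (Growth of the last layer)}

\begin{proof}
Apply \eqref{eq:softplus} to the table of $z_\theta$. Letting $t\to-\infty$ shows that $\cL^*\le A$, so $c\,\psi(a)\le\varepsilon$. Since $\varepsilon\le c$, we get $e^a\le e^{\varepsilon/c}-1\le2\varepsilon/c$, that is,
\[
-a\ge\log(1/\varepsilon)-\log(2/c).
\]
It remains to bound $-a$ by $K$ plus a constant, using the values of $a$ in Appendix~\ref{app:softplus}. For DeepSurv,
\[
-a\le\log n+\max_{i\in E,\,l\in S}(z_{i1}-z_{l1})\le\log n+K.
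\]
For PC-Hazard and Nnet-Survival, $|a|\le\|z_\theta(x)\|_2\le K$. For N-MTLR, the Cauchy--Schwarz inequality gives $|C_{il}-C_{i1}|\le\sqrt m\,\|z_\theta(x_i)\|_2\le K$, and hence
\[
|a|=\Big|\log\sum_{l\ge2}e^{C_{il}-C_{i1}}\Big|\le\log m+K.\qedhere
\]
\end{proof}

\subsection{Proof of Remark~\ref{rem:cube} (A fixed bound on the weights)}\label{app:cube}

\begin{proof}
The features with weights in $[-M,M]$ still span $\R^X$. For ReLU, multiplying each hidden weight matrix by a small $\lambda>0$ and the biases of layer $l$ by $\lambda^l$ only multiplies a feature by $\lambda^h$. For analytic $\sigma$, a linear relation among the values of a feature on $X$ that holds for all weights in a cube holds for all weights, and so is trivial by Lemma~\ref{lem:basis}. Finally, a large output weight can be divided among several copies of its unit. Every table is therefore produced by some network with all weights in $[-M,M]$.
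\end{proof}

\end{document}
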